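\documentclass[preprint,number,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{alg}{Algorithm}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\matt}[4]{\begin{bmatrix}#1&#2\\#3&#4\end{bmatrix}}
\newcommand{\vect}[2]{\begin{bmatrix}#1\\#2\end{bmatrix}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dv}{div}

\begin{document}
\begin{frontmatter}

\title{Relaxed dimensional factorization preconditioners for saddle point problems: sharp worst-case GMRES exponents and dependence on the Reynolds number}
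\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We analyse the relaxed dimensional factorization (RDF) preconditioner, with exact subsystem solves, for saddle point problems whose $(1,1)$-block consists of $d=2$ or $3$ diagonal blocks with positive definite symmetric part. For $d=3$ we give a finite element Stokes problem on which the RDF and dimensional splitting iterations diverge for all small values of the parameter, whatever the damping. Preconditioned GMRES, run in an energy norm, nevertheless converges for every parameter at a rate independent of the size of the system. If $\kappa$ is a condition number of the Schur complement, a suitable parameter gives the tolerance $\varepsilon$ in $O(\kappa^{d/4}\log(2\kappa/\varepsilon))$ steps, and the exponent $d/4$ is sharp in the worst case. A parallel variant of the same cost attains the exponent $1/2$ in both dimensions.

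We apply this variant to stable conforming discretizations of the steady Oseen problem with Dirichlet conditions, a Lipschitz wind, viscosity $\nu\le1$ and mesh size $h$. When the shift is dropped on a suitable wind-dependent pressure subspace of dimension at most $\lceil\nu^{-\vartheta}\rceil$, GMRES needs $O((\nu^{-\vartheta}+h/\nu)\log(2/(\nu\varepsilon)))$ steps, each with $d$ scalar solves. Here $\vartheta=1/2$ in two dimensions. In three dimensions $\vartheta=3/5$ if the wind vanishes on the boundary, and $\vartheta=2/3$ otherwise.
\end{abstract}

\begin{keyword}
Saddle point problems \sep Dimensional splitting \sep Relaxed preconditioner \sep GMRES \sep Oseen problem.
\MSC[2020] 65F08 \sep 65F10 \sep 65N22.
\end{keyword}
\end{frontmatter}

\section{Introduction}\label{Sec1}

Consider the block linear system
\begin{equation}\label{saddle}
\cA u=\matt{A}{B^T}{-B}{0}\vect{x}{y}=\vect{f}{g}\equiv b,
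\end{equation}
in which $A=\diag(A_1,\dots,A_d)\in\mathbb R^{n\times n}$, $B=[B_1,\dots,B_d]\in\mathbb R^{m\times n}$ and $d\in\{2,3\}$. We assume that $H=(A+A^T)/2$ is positive definite and that $B$ has rank $m<n$. Then $\cA$ and the Schur complement $S=BA^{-1}B^T$ are nonsingular. The discrete Stokes and Oseen equations in $d$ space dimensions have this form, with one block $A_i$ for each velocity component; see \cite{BGL}.

Many preconditioners for \eqref{saddle} descend from the Hermitian and skew-Hermitian splitting (HSS) of Bai et al.\ \cite{BGN}, which Benzi and Golub \cite{BG} adapted to saddle point problems. In \cite{DS}, Benzi and Guo split $\cA$ along the velocity components and obtained the dimensional splitting (DS) preconditioner. Benzi et al.\ \cite{RDF} deleted some of its shifts and obtained the relaxed dimensional factorization (RDF). Cao et al.\ \cite{RHSS} relaxed the HSS preconditioner in the same way. In all of these preconditioners the difference from $\cA$ has one block of order $\alpha$ and one of order $1/\alpha$, where $\alpha$ is the parameter. Salkuyeh and Masoudi \cite{SM} took this conflict as their point of departure and proposed a relaxed HSS preconditioner without the block of order $1/\alpha$. Their paper leads to the questions studied here. What is the right balance between the two blocks, where should the shift in the $(2,2)$-block be kept, and how many GMRES steps result?

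We answer these questions for RDF, which applies to nonsymmetric $A$ and needs one scalar solve per velocity component. In two dimensions the DS iteration converges for every $\alpha$ \cite{DS}, and related iterations and their Fourier analysis are treated in \cite{RDF,GNX}. Parameter estimates for three-dimensional RDF are given in \cite{BDGQ}. The experiments in \cite{RDF} show iteration counts that are independent of the mesh and grow mildly as the viscosity decreases. To our knowledge these observations have not been proved, and the convergence of the iterations for three-dimensional flow problems has not been settled. For symmetric $A$, the RDF iteration is the $d$-block alternating direction method of multipliers (ADMM). Chen et al.\ \cite{CHYY} gave algebraic examples on which three-block ADMM diverges. Zhang and White \cite{ZW} studied GMRES acceleration of ADMM for two symmetric blocks.

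Our results are as follows. All subsystems are solved exactly, and $\kappa$ is the condition number defined in \eqref{kappa} below.
\begin{enumerate}
\item The three-dimensional DS and RDF iterations diverge for small $\alpha$, with any damping, for Stokes flow in three ducts that meet at a corner (Theorem~\ref{th1}).
\item GMRES with RDF has a convergence bound for every $\alpha$ that does not involve the size of the system. For a suitable $\alpha$ it needs $O(\kappa^{d/4})$ steps up to a logarithm, and in the worst case no choice of $\alpha$ improves the exponent (Theorems~\ref{th2} and~\ref{th3}). A parallel variant has the exponent $1/2$ for $d=3$ too.
\item For stable conforming discretizations of the Dirichlet Oseen problem with a Lipschitz wind, both preconditioners give mesh independent convergence for every fixed $\alpha$. If the shift is dropped on a suitable pressure subspace of dimension at most $\lceil\nu^{-\vartheta}\rceil$, the parallel variant needs $O(\nu^{-\vartheta}+h/\nu)$ steps up to a logarithm (Theorem~\ref{th4}). Here $1/\nu$ is the Reynolds number and $h/\nu$ the mesh P\'eclet number. The exponent $\vartheta$ is $1/2$ for $d=2$. For $d=3$ it is $3/5$ if the wind vanishes on the boundary, and $2/3$ otherwise.
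\end{enumerate}

To place the last result, recall that with the pressure mass matrix as Schur complement approximation the iteration counts grow roughly like $1/\nu$ \cite{ES}. The viscosity independent bound for the augmented Lagrangian preconditioner \cite{BO} requires solves that couple all velocity components. Preconditioning with the Stokes operator, in the manner of \cite{Wid}, leaves a skew part whose $j$th singular value is $O(\nu^{-1}j^{-1/d})$. This leads to the exponent $d/(d+1)$, which exceeds $\vartheta$ in each case.

We write $\norm{\cdot}$ for the Euclidean and spectral norms. We fix a number $\sigma\ge\norm{BH^{-1}B^T}$ and put
\begin{equation}\label{kappa}
\kappa=\sigma\norm{S^{-1}},\qquad \norm{u}_*^2=x^*Hx+\sigma\, y^*y\quad\text{for } u=[x;y].
\end{equation}
GMRES always means left preconditioned GMRES in the norm $\norm{\cdot}_*$, and $r_k$ is its $k$th preconditioned residual. In another inner product norm the upper bounds for $r_k$ are multiplied by the ratio of the equivalence constants. The letters $c$ and $C$ denote positive constants, which are absolute except in Section~\ref{Sec5}.

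Section~\ref{Sec2} recalls the DS and RDF preconditioners and gives the counterexample. The GMRES bounds are proved in Section~\ref{Sec3}, and Section~\ref{Sec4} deals with implementation. The Oseen problem is the subject of Section~\ref{Sec5}, and Section~\ref{Sec6} contains some final remarks.

\section{A review of the DS preconditioner and its relaxed version}\label{Sec2}

For $G=(g_{ij})\in\mathbb C^{d\times d}$, let $[G]$ be the $n\times n$ matrix with blocks $g_{ij}B_i^TB_j$. Let $J$ be the $d\times d$ matrix of ones and $U$ its strictly upper triangular part. Thus $[J]=B^TB$.

\subsection{The DS and RDF preconditioners}

Write $\cA=\cA_1+\dots+\cA_d$, where $\cA_i$ retains the blocks $A_i$, $B_i^T$ and $-B_i$ of $\cA$ and is zero elsewhere. For $\alpha>0$ the DS preconditioner is
\[
\cP_{DS}=\alpha^{1-d}(\alpha I+\cA_1)\cdots(\alpha I+\cA_d).
\]
The RDF preconditioner $\cP_{RDF}$ is obtained by replacing the block $\alpha I+A_i$ of the $i$th factor by $A_i$. Every factor has a positive definite symmetric part, so both preconditioners are nonsingular. Multiplying out, we find that the remainders $\cR=\cP-\cA$ are
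\begin{equation}\label{rem}
\cR_{DS}=\matt{\alpha I-\frac1\alpha[U]}{0}{0}{\alpha I},\qquad
\cR_{RDF}=\matt{-\frac1\alpha[U]}{0}{0}{\alpha I}.
\end{equation}
The associated stationary iterations are
\begin{equation}\label{iter}
u^{k+1}=u^k+\omega\,\cP^{-1}(b-\cA u^k),\qquad \omega>0.
\end{equation}
The RDF iteration has $\omega=1$, and the two-dimensional DS iteration of \cite{DS} has $\omega=2$.

\begin{lem}\label{lem1}
Let $e=1$ for $\cP=\cP_{DS}$ and $e=0$ for $\cP=\cP_{RDF}$. Let $t\in\mathbb C\setminus\{0,-1\}$ be such that the matrices
\[
F_i(t)=I-\frac t\alpha B_i(A_i-et\alpha I)^{-1}B_i^T
\]
are defined. If $F_1(t)\cdots F_d(t)y=(1-t^2)y$ for some $y\ne0$, then $\mu(t)=t/(1+t)$ is an eigenvalue of $\cP^{-1}\cA$.
\end{lem}
\begin{proof}
Put $q_d=y$, $q_{i-1}=F_i(t)q_i$ and $x_i=-(A_i-et\alpha I)^{-1}B_i^Tq_i$. Then $q_i=y+\frac t\alpha\sum_{j>i}B_jx_j$. The definition of $x_i$ and the equation $q_0=(1-t^2)y$ now read
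\[
Ax+B^Ty=t\Big(e\alpha I-\frac1\alpha[U]\Big)x,\qquad -Bx=t\alpha y.
\]
Hence $u=[x;y]$ satisfies $\cA u=t\cR u$, that is, $(1+t)\cA u=t\cP u$.
\end{proof}

\subsection{Divergence in three dimensions}

Let $\Omega$ be the union of the three ducts
\[
(0,28)\times(0,1)\times(0,1),\quad (0,1)\times(0,28)\times(0,1),\quad (0,1)\times(0,1)\times(0,28).
\]
It consists of a corner cube of volume $1$ and three arms of volume $27$. We discretize the Stokes problem with Dirichlet conditions on $\Omega$ by Q2--P1 elements, the pair used in \cite{SM}, on cubes of side $h$ with $1/h\in\mathbb N$. The pressures have mean zero and are expanded in an $L^2$-orthonormal basis.

\begin{thm}\label{th1}
On each of these meshes there is an $\alpha_0>0$ such that, for $0<\alpha<\alpha_0$, both $\cP_{DS}^{-1}\cA$ and $\cP_{RDF}^{-1}\cA$ have an eigenvalue with negative real part. The iteration matrix of \eqref{iter} then has spectral radius greater than one for every $\omega>0$.
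\end{thm}
\begin{proof}
Let $P_i$ be the orthogonal projector onto $\ker B_i^T$. The matrix $B_i(A_i-et\alpha I)^{-1}B_i^T$ vanishes on $\ker B_i^T$. It maps the range of $B_i$ into itself and has a nonsingular limit there as $\alpha\to0$. Hence $F_i(t)^{-1}\to P_i$, uniformly on compact subsets of $\mathbb C\setminus\{0\}$.

Let $q$ be a pressure that is constant on the corner and on each arm. We claim that $P_iq$ is the function $\bar q$ obtained by replacing $q$ on the $i$th duct by its mean over that duct. Take $i=1$ and denote the space variables by $\xi_1,\xi_2,\xi_3$. Since $\partial_1\bar q=0$ in $\Omega$, we have $\bar q\in\ker B_1^T$. On the first duct $q-\bar q=\phi'(\xi_1)$, where $\phi$ is continuous, piecewise linear and zero at both ends. Let $\psi(\xi_2,\xi_3)$ be equal, on each cell of the cross section, to the biquadratic bubble with mean one. By symmetry, $\psi-1$ is orthogonal to the linear functions on each cell. The function $-\phi\psi$, extended by zero, is therefore a first velocity component that $B_1$ maps to $q-\bar q$. This proves the claim.

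Let $z$ be a root of $28z^2+27z+27=0$. Multiplication by $z-1$ gives $28z^3=z^2+27$. Let $q$ have the value $z^2$ on the corner and the values $1,z,z^2$ on the three arms. Its mean is zero. When $P_1$, $P_2$, $P_3$ are applied in turn, the duct means are $z^3$, $z^4$, $z^5$. Thus $P_3P_2P_1q=z^3q$, and the polynomial
\[
\Delta(t)=\det\big(I-(1-t^2)P_3P_2P_1\big)
\]
vanishes at the points $t_0$ with $t_0^2=1-z^{-3}=(z^{-1}-1)/27$. We have $\re z^{-1}=-1/2$ and $\varrho:=|z^{-1}-1|=\sqrt{82/27}$. Therefore
\[
(\re t_0^{-1})^2=\frac{|t_0^{-2}|+\re t_0^{-2}}2=\frac{27(2\varrho-3)}{4\varrho^2}=1.07\ldots>1,
\]
and we choose the sign of $t_0$ so that $\re t_0^{-1}<-1$.

Since $\Delta(1)=1$, the zero $t_0$ is isolated. By Hurwitz's theorem, for small $\alpha$ the function $\det(I-(1-t^2)F_3^{-1}F_2^{-1}F_1^{-1})$ has a zero $t$ with $\re t^{-1}<-1$. Lemma~\ref{lem1} gives an eigenvalue $\mu$ with $\re\mu^{-1}=1+\re t^{-1}<0$. Hence $\re\mu<0$ and $|1-\omega\mu|>1$.
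\end{proof}

\section{The RDF preconditioner and a parallel variant}\label{Sec3}

We vary both blocks of $\cR_{RDF}$. Let $E\in\mathbb R^{m\times m}$ be an orthogonal projector and consider
\begin{equation}\label{family}
\cP=\cA+\cR,\qquad \cR=\matt{\frac1\alpha[G]}{0}{0}{\alpha E}.
\end{equation}
We use two choices of $G$, and attach an exponent $\beta$ to each:
\[
\text{RDF: } G=-U,\ \ \beta=d/2;\qquad\quad \text{parallel RDF (PRDF): } G=dI-J,\ \ \beta=1.
\]
For $E=I$ the first choice is $\cP_{RDF}$. For $E=I$ and symmetric $A$, the second is the splitting behind the proximal Jacobian form of ADMM \cite{Boyd,DLPY}. The $(2,2)$-block $\alpha E$ lies between the block $0$ of \cite{RHSS} and the block $\alpha I$ of \cite{SM}. The kernel of $E$ acts as a deflation space, in the spirit of \cite{Nic}. We put
\begin{equation}\label{chi}
\kappa_E=\sigma\norm{ES^{-1}E},\qquad
\chi=1+\frac\sigma\alpha+\frac\alpha\sigma\kappa_E,\qquad
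\Lambda=\kappa+\frac\alpha\sigma+\frac\sigma\alpha .
\end{equation}

Multiplying $\cA$ and $\cR$ on both sides by $\diag(H,\sigma I)^{-1/2}$ preserves their form and the numbers \eqref{chi}, and replaces $\alpha$ by $\alpha/\sigma$. In the proofs of this section we may therefore assume that
\begin{equation}\label{normal}
H=I,\qquad \sigma=1,\qquad \norm B\le1,\qquad \norm{\cdot}_*=\norm{\cdot}.
\end{equation}
In particular $\norm S\le1$, so that $\kappa\ge1$.

The analysis takes place in the lens
\[
\cL_\beta=\Big\{-\varrho e^{\mathrm i\theta}:\ |\theta|<\frac{\pi}{2\beta},\ \ 0<\varrho<2\sin\Big(\frac\pi{2\beta}-|\theta|\Big)\Big\}.
\]
It is bounded by two circular arcs, which meet at the angle $\pi/\beta$ at the points $0$ and $-\varrho_0$, where $\varrho_0=2\sin(\pi/(2\beta))$. It contains $-1$, and $\cL_1$ is the disk $|1+t|<1$.

\begin{lem}\label{lem2}
For $t\in\overline{\cL}_\beta\setminus\{0\}$ the Hermitian part of $-tG-t^{-1}J$ is positive semidefinite.
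\end{lem}
\begin{proof}
For PRDF, $G$ and $J$ are symmetric positive semidefinite and $\re t\le0$. For RDF, let $t=-\varrho e^{\mathrm i\theta}\in\cL_{d/2}$. The Hermitian part has diagonal entries $\varrho^{-1}\cos\theta$, and its entries above the diagonal are $\varrho^{-1}\cos\theta-\frac12\varrho e^{\mathrm i\theta}$. Its leading principal minors of orders $1$, $2$ and, for $d=3$, of order $3$ are
\[
\frac{\cos\theta}\varrho,\qquad \frac{4\cos^2\theta-\varrho^2}4,\qquad \frac{\varrho\cos\theta}4\,(4\cos^2\theta-1-\varrho^2).
\]
For $d=2$ we have $\varrho<2\cos\theta$. For $d=3$ we have
\[
\varrho^2<4\sin\Big(\frac\pi3-|\theta|\Big)\sin\Big(\frac\pi3+|\theta|\Big)=4\cos^2\theta-1.
\]
So the minors are positive in $\cL_{d/2}$, and the assertion follows by continuity.
\end{proof}

\begin{lem}\label{lem3}
Let $\cK=\cA^{-1}\cR$ and $\tau=1/(6\chi)$. If $t\in\overline\cL_\beta$ or $|t|\le\tau$, then $I-t\cK$ is nonsingular and $\norm{(I-t\cK)^{-1}}_*\le C\Lambda^5$.
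\end{lem}
\begin{proof}
Assume \eqref{normal}, and let $W_{ij}$ be the blocks of $\cA^{-1}$, so that $W_{22}=S^{-1}$. If $\cA[x;y]=[f;g]$, then
\[
\norm x^2=\re(x^*f+y^*g).
\]
Taking $g=0$ gives $\norm{W_{11}}\le1$. Taking $f=0$ and $g$ in the range of $E$ gives $\norm{W_{12}E}\le\sqrt{\kappa_E}$. The same argument for $\cA^T$ gives $\norm{EW_{21}}\le\sqrt{\kappa_E}$. With $\cD=\diag(\alpha^{-1/2}I,\alpha^{1/2}E)$ these bounds, and their versions for $E=I$, yield
\begin{equation}\label{inv}
\norm{\cD\cA^{-1}\cD}\le\alpha^{-1}+\alpha\kappa_E\le\chi,\qquad \norm{\cA^{-1}}\le1+\kappa.
\end{equation}
Moreover $\cR=\cD\cR_0\cD$ with $\cR_0=\diag([G],I)$, and $\norm{\cR_0}\le3$ because $\norm G\le3$ and $\norm{B_i}\le1$.

Suppose that $(I-t\cK)u=v$, that is,
\begin{equation}\label{fixed}
u=v+t\cA^{-1}\cD\cR_0\,\cD u.
\end{equation}
We have $|t|\le2$ and $\norm\cD\le\Lambda^{1/2}$. By \eqref{inv} and \eqref{fixed}, both assertions follow once we show that
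\begin{equation}\label{goal}
\norm{\cD u}\le C\Lambda^{7/2}\norm v.
\end{equation}
If $|t|\le\tau$, we multiply \eqref{fixed} by $\cD$ and get $\norm{\cD u}\le\norm{\cD v}+\frac12\norm{\cD u}$, which implies \eqref{goal}.

Now let $t\in\overline\cL_\beta$ and $|t|\ge\tau$. Write $v=[v_1;v_2]$ and $u-v=[x;y]$. The identity $(\cA-t\cR)(u-v)=t\cR v$ reads
\begin{equation}\label{rows}
\Big(A-\frac t\alpha[G]\Big)x+B^Ty=\frac t\alpha[G]v_1,\qquad Bx=-t\alpha E(y+v_2).
\end{equation}
By the second equation $EBx=Bx$, and so
\[
(Bx)^*y=-\frac1{t\alpha}\norm{Bx}^2-(Bx)^*v_2.
\]
Multiplying the first equation by $x^*$ now gives
\[
x^*Ax+\frac1\alpha x^*[-tG-t^{-1}J]\,x=\frac t\alpha x^*[G]v_1+(Bx)^*v_2.
\]
By Lemma~\ref{lem2} the real part of the left side is at least $\norm x^2$. Hence $\norm x\le(6/\alpha+1)\norm v\le7\Lambda\norm v$. Using \eqref{rows} once more,
\[
\norm{\cD u}\le\alpha^{-1/2}\big(\norm v+\norm x+\tau^{-1}\norm x\big).
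\]
Since $\chi\le3\Lambda^2$, this proves \eqref{goal}.
\end{proof}

The next theorem turns the resolvent bound into a convergence rate. Estimates of this type usually go through Faber polynomials and conformal maps; see \cite{Beck,Nev}. Here the orthogonality of the GMRES residual lets us apply the Schwarz lemma directly.

\begin{thm}\label{th2}
For every $\alpha>0$ and every orthogonal projector $E$, the RDF and PRDF preconditioners \eqref{family} are nonsingular, and GMRES satisfies
\begin{equation}\label{main}
\norm{r_k}_*\le C\Lambda^5\exp\big(-c\,k\,\chi^{-\beta}\big)\norm{r_0}_*,\qquad k=1,2,\dots.
\end{equation}
If $\beta=1$, the iteration \eqref{iter} with $\omega=1$ also converges.
\end{thm}
\begin{proof}
Assume \eqref{normal}. By Lemma~\ref{lem3} with $t=-1$, the matrix $\cP=\cA(I+\cK)$ is nonsingular. Let $\cT=\cP^{-1}\cA=(I+\cK)^{-1}$ and
\[
\Phi(t)=r_k^T(I-t\cK)^{-1}r_0.
\]
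By Lemma~\ref{lem3}, $\Phi$ is holomorphic on $\cL_\beta$ and on $|t|<\tau$, and is bounded there by $M=C\Lambda^5\norm{r_k}\norm{r_0}$.

The residual $r_k$ is orthogonal to $\cT r_0,\dots,\cT^kr_0$, and $r_0-r_k$ lies in the span of these vectors. Hence $\Phi(0)=\norm{r_k}^2$. Near $t=-1$ we have
\[
(I-t\cK)^{-1}=\sum_{j\ge0}(1+t)^j(I-\cT)^j\cT,
\]
so $\Phi$ has a zero of order at least $k$ at $-1$.

The function
\[
\phi(t)=\Big(\frac{-(\varrho_0-1)t}{\varrho_0+t}\Big)^{\beta}
\]
maps $\cL_\beta$ conformally onto the right half-plane, and $\phi(-1)=1$. The Schwarz lemma gives
\[
|\Phi(t)|\le M\left|\frac{1-\phi(t)}{1+\phi(t)}\right|^k,\qquad t\in\cL_\beta.
\]
Since $\tau\le1/6$, the disk $|t+\tau/4|\le\tau/16$ lies in $\cL_\beta$, and on it $|\arg\phi|\le\pi/4$ and $c\tau^\beta\le|\phi|\le1$. There
\[
\left|\frac{1-\phi}{1+\phi}\right|^2=1-\frac{4\re\phi}{|1+\phi|^2}\le1-c\tau^\beta,
\]
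and so $|\Phi|\le M\exp(-ck\tau^\beta)$. We apply Hadamard's three circles theorem with centre $-\tau/4$ and radii $\tau/16$, $\tau/4$, $\tau/2$. The middle circle passes through $0$, and the largest lies in $|t|<\tau$. Thus
\[
\norm{r_k}^2=|\Phi(0)|\le M\exp(-ck\tau^\beta/3),
\]
which is \eqref{main}.

Finally, every nonzero eigenvalue of $I-\cT=\cK(I+\cK)^{-1}$ has the form $1/(1+t)$ with $I-t\cK$ singular. If $\beta=1$, Lemma~\ref{lem3} gives $|1+t|>1$.
\end{proof}

\begin{cor}\label{cor1}
Let $E=I$, $\alpha=\sigma/\sqrt\kappa$ and $0<\varepsilon<1$. GMRES reduces the residual by the factor $\varepsilon$ within $C\kappa^{d/4}\log(2\kappa/\varepsilon)$ steps with RDF, and within $C\kappa^{1/2}\log(2\kappa/\varepsilon)$ steps with PRDF. The same holds for restarted GMRES with restart length $\lceil C_1\kappa^{\beta/2}\log(2\kappa)\rceil$, for a suitable absolute constant $C_1$.
\end{cor}
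\begin{proof}
Here $\chi\le3\sqrt\kappa$ and $\Lambda\le3\kappa$. For large $C_1$, \eqref{main} shows that each cycle of the restarted method halves the residual.
\end{proof}

For $\beta=1$ and $E=I$, convergence of the stationary iteration is familiar from the theory of ADMM, and a gain of a square root by restarted averaging is known for related splittings \cite{AHLL}. Those arguments need a nonexpansive iteration. By Theorem~\ref{th1} they are not available for RDF with $d=3$. The next theorem shows that the larger exponent in this case belongs to the method itself.

\begin{thm}\label{th3}
Let $d\in\{2,3\}$, $k\ge1$, and let $\kappa$ exceed a suitable absolute constant. There is a real matrix $\cA$ of the form \eqref{saddle}, with $H=I$, $\sigma=\norm{BB^T}=1$ and $\norm{S^{-1}}=\kappa$, that has the following property. For every $\alpha>0$ there is an initial residual $r_0\neq0$ for which GMRES with $\cP_{RDF}$ (and $E=I$) satisfies
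\[
\norm{r_k}\ge\tfrac12\exp\big(-Ck\kappa^{-d/4}\big)\norm{r_0}.
\]
\end{thm}
\begin{proof}
We use Tsuji's harmonic measure estimate \cite[Theorem III.67]{Tsuji} in the following form. Let $\psi\ge0$ be continuous and subharmonic in $|t|\le R$. Let $\Theta(\varrho)$ be the angular measure of the set $\{\psi>0\}$ on the circle $|t|=\varrho$, with $\Theta(\varrho)=\infty$ if this set is the whole circle. Then
\begin{equation}\label{tsuji}
\psi(0)\le Ce^{-\mathcal I}\max_{|t|=R}\psi,\qquad \mathcal I=\int_0^{R/2}\frac{\pi}{\Theta(\varrho)}\,\frac{d\varrho}\varrho .
\end{equation}

\emph{Step 1: scalar blocks.} Let $\Sigma=\{a\in\mathbb C:\re a\ge1,\ |a|\le\kappa\}$. For $a\in\Sigma$ consider the complex problem of order $d+1$ with
\[
A_i=a/\re a,\qquad B_i=(d\re a)^{-1/2}.
\]
The Hermitian part of $A$ is $I$, and $BB^T=1/\re a$, $S=1/a$. By Lemma~\ref{lem1}, $\mu(t)$ is an eigenvalue of its preconditioned matrix if $(1-t/(d\alpha a))^d=1-t^2$. For small $t\ne0$ this holds if $\alpha a=h_\zeta(t)$, where
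\[
h_\zeta(t)=\frac{t}{d\,(1-\zeta(1-t^2)^{1/d})},\qquad \zeta^d=1.
\]
As $t\to0$,
\begin{equation}\label{expand}
h_1(t)=\frac{1+O(t^2)}t,\qquad h_\zeta(t)=\frac{t\,(1+O(t^2))}{d(1-\zeta)}\quad(\zeta\ne1).
\end{equation}
Let $R=c_0\min\{1,\alpha\kappa,1/\alpha\}$ with a small absolute constant $c_0$, and define the compact set
\[
\cE=\{t:\ 0<|t|\le R,\ \ h_\zeta(t)\in\alpha\Sigma\text{ for some }\zeta\}.
\]
By \eqref{expand}, a point $t=\varrho e^{\mathrm i\theta}$ with $0<\varrho\le R$ belongs to $\cE$ in each of the following cases:
\begin{enumerate}
\item[(i)] $\varrho\ge2/(\alpha\kappa)$ and $\cos\theta\ge C(\alpha\varrho+\varrho^2)$;
\item[(ii)] $\cos(\theta-\arg(1-\zeta))\ge C(\alpha/\varrho+\varrho^2)$ for some $\zeta\ne1$.
\end{enumerate}
Here $\arg(1-\zeta)=0$ for $d=2$, and $\arg(1-\zeta)=\pm\pi/6$ for $d=3$. If $\alpha\ge\kappa^{-1/2}$, then $R\alpha\kappa\ge c_0\sqrt\kappa$. If $\alpha\le\kappa^{-1/2}$, then $R/\alpha\ge c_0\sqrt\kappa$. For large $\kappa$, (i) or (ii) therefore shows that $[R/2,R]\subset\cE$.

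\emph{Step 2: polynomials on $\cE$.} Let $\varphi$ be a polynomial of degree at most $k$ with $\varphi(0)=1$, and let $M=\max_{\cE}|\varphi\circ\mu|$. The segment $\mu([R/2,R])$ has length at least $cR$, and $|\mu(t)|\le4R$ for $|t|\le2R$. Bernstein's bound for the growth of a polynomial off a segment gives
\begin{equation}\label{bern}
|\varphi(\mu(t))|\le C^kM,\qquad |t|\le2R.
\end{equation}
We apply \eqref{tsuji} to $\psi=\log^+(|\varphi\circ\mu|/M)$, which vanishes on $\cE$. For a large constant $C_2$, (i) and (ii) give
\begin{align*}
\Theta(\varrho)&\le\pi+C(\alpha\varrho+\varrho^2)&&\text{for } 2/(\alpha\kappa)\le\varrho\le R,\\
\Theta(\varrho)&\le2\pi/d+C(\alpha/\varrho+\varrho^2)&&\text{for } C_2\alpha\le\varrho\le R.
\end{align*}
On these intervals the error terms have bounded integrals with respect to $d\varrho/\varrho$. If $\alpha\le\kappa^{-1/2}$, the second bound gives $\mathcal I\ge\frac d2\log(R/\alpha)-C$. If $\alpha\ge1$, the first gives $\mathcal I\ge\log\kappa-C$. If $\kappa^{-1/2}\le\alpha\le1$, we use the first bound below $C_2\alpha$ and the second above it, and obtain
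\[
\mathcal I\ge\log(\alpha^2\kappa)+\frac d2\log\frac1\alpha-C.
\]
In all three cases $\mathcal I\ge\frac d4\log\kappa-C$. Since $\psi(0)\ge\log(1/M)$, \eqref{tsuji} and \eqref{bern} yield
\begin{equation}\label{Mlow}
M\ge\exp(-Ck\kappa^{-d/4}).
\end{equation}

\emph{Step 3: one matrix for all $\alpha$.} Take a finite $\eta$-net of $\Sigma$ that contains $1$ and $\kappa$. Let $\cA$ be the direct sum of $d+1$ copies of the scalar problem for each point of the net, with the unknowns ordered as in \eqref{saddle}.

Let $t\in\cE$ with $h_\zeta(t)=\alpha a$, $a\in\Sigma$, and let $a'$ be a net point with $|a'/a-1|\le\eta$. By \eqref{expand}, the functions $1/h_1$ and $h_\zeta$, $\zeta\neq1$, are conformal near $0$ and vanish at $0$. Hence there is a $t'$ with $h_\zeta(t')=\alpha a'$ and $|t'-t|\le C\eta R$. Cauchy's estimate and \eqref{bern} give
\[
|\varphi(\mu(t'))-\varphi(\mu(t))|\le C^{k+1}\eta M\le M/2,
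\]
if $\eta$ is small in terms of $k$ alone. Thus $\max_j|\varphi(\mu_j)|\ge M/2$, where the $\mu_j$ are the distinct eigenvalues of $\cP_{RDF}^{-1}\cA$.

Each scalar problem has at most $d+1$ eigenvalues. We can therefore choose unit eigenvectors $v_j$ for the $\mu_j$ in different copies, so that they are orthonormal. As in \cite{GG}, the minimax theorem provides weights $w_j\ge0$ with sum one such that
\[
\min_\varphi\sum_jw_j|\varphi(\mu_j)|^2=\min_\varphi\max_j|\varphi(\mu_j)|^2.
\]
For $r_0=\sum_j\sqrt{w_j}\,v_j$ the assertion follows from \eqref{Mlow}. Finally we identify $\mathbb C$ with $\mathbb R^2$. This gives a real problem with $H=I$ and the same norms. GMRES for it minimizes over real polynomials only, so the lower bound persists.
\end{proof}

\begin{rem}
The exponent $1/2$ of PRDF cannot be lowered by rearranging the same operations, as the usual chain example \cite{NY} shows. Let $A=I$ and let $B$ be the $m\times(m+1)$ difference matrix, with its columns dealt cyclically to $B_1,\dots,B_d$. With $\sigma=4$ we have $\kappa\le(m+1)^2$, and all matrices $B_i^TB_i$ are diagonal. For $f=0$ and $g=e_1$ the solution has $y_j=1-j/(m+1)$. Allow linear combinations, solves with $A_i+sB_i^TB_i$ for any $s\ge0$, and $k$ products with the $B_i$ and $B_i^T$. The pressures so formed from $b$ vanish beyond the entry $k+1$. Their relative error is therefore at least an absolute constant as long as $k+1\le m/2$.
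\end{rem}

\section{Implementation of the preconditioners}\label{Sec4}

Let $\cP_0$ denote the preconditioner \eqref{family} with $E=I$. Eliminating the pressure from $\cP_0[x;y]=[f;g]$ gives
\[
\Big(A+\frac1\alpha[G+J]\Big)x=f-\frac1\alpha B^Tg,\qquad y=\frac1\alpha(g+Bx).
\]
For RDF the matrix on the left is block lower triangular, with diagonal blocks $A_i+\alpha^{-1}B_i^TB_i$. For PRDF it is block diagonal.

\begin{alg}\label{alg1}
Computation of $[x;y]=\cP_0^{-1}[f;g]$ for PRDF.
\begin{enumerate}
\item For $i=1,\dots,d$, independently, solve $\big(A_i+\frac d\alpha B_i^TB_i\big)x_i=f_i-\frac1\alpha B_i^Tg$.
\item Set $y:=\frac1\alpha(g+Bx)$.
\end{enumerate}
\end{alg}

Now let $E=I-VV^T$, where $V$ has $\ell$ orthonormal columns. Put $\mathcal V=[0;V]$ and compute $\mathcal Y=\cP_0^{-1}\mathcal V$ once. Both $\cP_0$ and $\cP=\cP_0-\alpha\mathcal V\mathcal V^T$ are nonsingular by Theorem~\ref{th2}. The Sherman--Morrison--Woodbury formula therefore gives
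\[
\cP^{-1}r=z+\mathcal Y\big(\alpha^{-1}I-\mathcal V^T\mathcal Y\big)^{-1}\mathcal V^Tz,\qquad z=\cP_0^{-1}r.
\]
Given $V$, the setup and $k$ steps of GMRES thus take $d(\ell+k+1)$ scalar solves. The correction adds $O(n\ell)$ operations to each step, which is the order of the orthogonalization cost in the $\ell$th step of GMRES.

\section{Application to the Stokes and Oseen problems}\label{Sec5}

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain and consider
\begin{equation}\label{oseen}
-\nu\Delta\mathbf u+(\mathbf w\cdot\nabla)\mathbf u+\tfrac12(\dv\mathbf w)\mathbf u+\nabla p=\mathbf f,\qquad \dv\mathbf u=0,
\end{equation}
with Dirichlet conditions on $\partial\Omega$. We assume that $0<\nu\le1$ and $\norm{\mathbf w}_{L^\infty}+\norm{\nabla\mathbf w}_{L^\infty}\le1$. For $\dv\mathbf w=0$ this is the Oseen problem, and for $\mathbf w=0$ the Stokes problem. We write $(\cdot,\cdot)$ and $\norm\cdot_0$ for the inner product and norm of $L^2(\Omega)$, and $|\mathbf v|_1=\norm{\nabla\mathbf v}_0$. The convective form
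\[
\mathfrak n(\mathbf v,\mathbf z)=\big((\mathbf w\cdot\nabla)\mathbf v+\tfrac12(\dv\mathbf w)\mathbf v,\ \mathbf z\big)
\]
is skew-symmetric on $H_0^1(\Omega)^d$, and $|\mathfrak n(\mathbf v,\mathbf z)|\le C|\mathbf v|_1\norm{\mathbf z}_0$.

We use a Galerkin method with mesh size $h\le1$. The velocity space $V_h\subset H^1_0(\Omega)^d$ is a product of scalar spaces. The pressure space $Q_h$ consists of functions of mean zero and carries an $L^2$-orthonormal basis, which amounts to scaling by the pressure mass matrix. We identify finite element functions with their coefficient vectors. Then $A=\nu L+N$, where $L$ is the stiffness matrix and $N$ represents $\mathfrak n$, and $B$ represents $-\dv$. Since $\norm{\dv\mathbf v}_0\le|\mathbf v|_1$, we take $\sigma=1/\nu$.

For $g\in Q_h$, let $\mathbf v_g\in H_0^1(\Omega)^d$ minimize $|\mathbf v|_1$ subject to $-\dv\mathbf v=g$. Then $|\mathbf v_g|_1\le C\norm g_0$, and $\Delta\mathbf v_g$ is a gradient. We make two assumptions.
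\begin{enumerate}
\item[(A1)] There is a linear map $X:Q_h\to V_h$ such that $BX=I$ and
\[
|Xg|_1+h^{-1}\norm{Xg-\mathbf v_g}_0\le C\norm g_0.
\]
\item[(A2)] Every $q\in H^1(\Omega)$ lies within $L^2$-distance $Ch|q|_1$ of $Q_h+\mathbb R$.
\end{enumerate}
Assumption (A1) holds with $Xg=\Pi_h\mathbf v_g$ if the pair has a Fortin operator $\Pi_h$ with $|\Pi_h\mathbf v|_1+h^{-1}\norm{\mathbf v-\Pi_h\mathbf v}_0\le C|\mathbf v|_1$. In particular both assumptions hold for Q2--P1 elements on uniform meshes; see \cite{GR}. For such a pair on a convex polygon or polyhedron, one may instead take for $Xg$ the discrete Stokes solution with data $g$. This follows from the Aubin--Nitsche estimate \cite{GR} and $H^2$-regularity \cite{Dauge}. Constants in this section depend only on $\Omega$ and on the constants in (A1) and (A2).

Let the columns of $Z$ be a basis of $\ker B$ with $Z^TLZ=I$. The matrix
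\[
T=Z^TNX
\]
measures how strongly convection couples the divergence of a velocity to the discretely solenoidal fields. Let $s_1\ge s_2\ge\dots$ be its singular values, continued by zeros. Clearly $s_1\le C$. The compact embedding of $H^1$ in $L^2$ alone gives $s_\ell\le C\ell^{-1/d}$. The next lemma improves this rate down to the level $h$. It uses the fact that convection maps gradients to gradients up to a term of lower order, which is also the motivation for the preconditioner of \cite{KLW}.

\begin{lem}\label{lem4}
Let $\gamma=2/d$ if $\mathbf w=0$ on $\partial\Omega$, and $\gamma=1/(d-1)$ otherwise. Then
\[
s_{\ell+1}\le C(\ell^{-\gamma}+h),\qquad \ell\ge1.
\]
\end{lem}
\begin{proof}
Let $0<\eta\le1$. We impose at most $C\eta^{-1/\gamma}$ linear conditions on $g\in Q_h$ and show that they imply
\begin{equation}\label{claim}
|\mathfrak n(Xg,\mathbf z)|\le C(\eta+h)\norm g_0|\mathbf z|_1,\qquad\mathbf z\in\ker B.
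\end{equation}
The lemma then follows from the minimax principle and the bound $s_1\le C$.

Write $\mathbf v=\mathbf v_g$. By skew-symmetry and (A1),
\[
|\mathfrak n(Xg-\mathbf v,\mathbf z)|\le Ch\norm g_0|\mathbf z|_1.
\]
Define matrix fields $\Xi$ and $Y$ by
\[
\Xi_{ij}=\partial_jv_i-\partial_iv_j,\qquad Y_{ij}=\tfrac12(\dv\mathbf w)\delta_{ij}-\partial_iw_j.
\]
The field $Y$ is bounded and $\norm\Xi_0\le C\norm g_0$. Since $\Delta\mathbf v$ is a gradient, $\Xi$ is harmonic in $\Omega$. The product rule and integration by parts give
\begin{equation}\label{three}
\mathfrak n(\mathbf v,\mathbf z)=(\Xi\mathbf w,\mathbf z)+(Y\mathbf v,\mathbf z)-(\mathbf w\cdot\mathbf v,\dv\mathbf z).
\end{equation}
As $\dv\mathbf z$ is orthogonal to $Q_h+\mathbb R$, (A2) bounds the last term by $Ch\norm g_0|\mathbf z|_1$.

For the second term we prove a slightly more general statement. Let $\mathbf F$ depend linearly on $g$ with $\norm{\mathbf F}_{H^1(\Omega)}\le C\norm g_0$, and let $Y'$ be a matrix field with $\norm{Y'}_{L^\infty}\le C$. Extend $\mathbf F$ to $H^1(\mathbb R^d)^d$ by a bounded linear operator, and extend $Y'$ and $\mathbf z$ by zero. Cover $\Omega$ by $O(\eta^{-d/2})$ grid cubes $K$ of side $\sqrt\eta$, and impose
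\[
\int_K\mathbf F=0,\qquad\int_KY'\mathbf F=0.
\]
Let $\mathbf z_K$ be the mean of $\mathbf z$ on $K$. Poincar\'e's inequality, applied to both factors, gives
\begin{equation}\label{twice}
|(Y'\mathbf F,\mathbf z)|\le C\sum_K\norm{\mathbf F}_{L^2(K)}\norm{\mathbf z-\mathbf z_K}_{L^2(K)}\le C\eta\norm g_0|\mathbf z|_1.
\end{equation}
Since $d/2\le1/\gamma$, this settles the second term of \eqref{three}.

It remains to treat $(\Xi\mathbf w,\mathbf z)$. Let $\delta$ be the distance to $\partial\Omega$. If $\mathbf w=0$ on $\partial\Omega$, then $|\mathbf w|\le C\delta$. The interior estimate for harmonic functions gives $\norm{\delta\nabla\Xi}_0\le C\norm\Xi_0$. Hence $\norm{\Xi\mathbf w}_{H^1(\Omega)}\le C\norm g_0$, and \eqref{twice} applies with $\mathbf F=\Xi\mathbf w$ and $Y'=I$.

For a general wind, take a Whitney covering of $\{\delta\ge\eta\}$ by balls $D_j$ with centres $\xi_j$ and radii $\delta(\xi_j)/8$, where $\delta(\xi_j)\ge\eta$, such that the concentric balls $4D_j$ have bounded overlap. Since $\Omega$ is Lipschitz, for each $i\ge0$ at most $C(2^i\eta)^{1-d}$ centres satisfy $2^i\eta\le\delta(\xi_j)<2^{i+1}\eta$. At each of these centres we require the Taylor polynomial of $\Xi$ of degree $i$ to vanish. The number of conditions is at most
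\[
C\sum_{i\ge0}(i+1)^d(2^i\eta)^{1-d}\le C\eta^{1-d}.
\]
Homogeneous harmonic polynomials of different degrees are orthogonal on balls, so $\norm\Xi_{L^2(D_j)}\le4^{-i}\norm\Xi_{L^2(4D_j)}$. Since $\delta\le C2^i\eta$ on $D_j$, and $\delta<\eta$ outside the balls, we get $\norm{\delta\,\Xi}_0\le C\eta\norm\Xi_0$. Hardy's inequality $\norm{\mathbf z/\delta}_0\le C|\mathbf z|_1$ now gives
\[
|(\Xi\mathbf w,\mathbf z)|\le C\eta\norm g_0|\mathbf z|_1,
\]
which completes the proof of \eqref{claim}.
\end{proof}

\begin{thm}\label{th4}
Consider the above discretization of \eqref{oseen} under assumptions {\rm(A1)} and {\rm(A2)}, and let $0<\varepsilon<1$.

(a) Let $E=I$ and $\alpha>0$. With RDF or PRDF, GMRES reduces the residual by the factor $\varepsilon$ within
\[
C\Big(\frac{\alpha+\alpha^{-1}}\nu\Big)^{\beta}\log\frac{\alpha+\alpha^{-1}}{\nu\varepsilon}
\]
steps. This bound does not depend on $h$.

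(b) Let $\vartheta=1/2$ if $d=2$. If $d=3$, let $\vartheta=3/5$ when $\mathbf w=0$ on $\partial\Omega$, and $\vartheta=2/3$ otherwise. Put
\[
\ell=\min\{m,\lceil\nu^{-\vartheta}\rceil\},\qquad k_*=\nu^{-\vartheta}+\frac h\nu,\qquad\alpha=\frac1{\nu k_*}.
\]
Let $E=I-VV^T$, where $V$ contains $\ell$ leading right singular vectors of $T$. With PRDF, and for $d=2$ also with RDF, GMRES reduces the residual by the factor $\varepsilon$ within
\[
C\Big(\nu^{-\vartheta}+\frac h\nu\Big)\log\frac2{\nu\varepsilon}
\]
steps. Given $V$, the total number of scalar solves obeys a bound of the same form.
\end{thm}
\begin{proof}
Let $y=S^{-1}g$ and $x=A^{-1}B^Ty$. Then $Bx=g$, so $x=Xg+Zv$ for some $v$. Moreover $Z^TAx=0$ and $X^TAx=y$. Eliminating $v$, we obtain
\[
S^{-1}=X^TAX-(X^TAZ)(Z^TAZ)^{-1}(Z^TAX).
\]
Here $\norm{X^TAX}\le C$. The symmetric part of $Z^TAZ$ is $\nu I$, so its inverse has norm at most $1/\nu$. Since $N^T=-N$ and $\norm{Z^TLX}\le C$, both $Z^TAXE$ and $EX^TAZ$ have norm at most $C\nu+\norm{TE}$. Hence, for every orthogonal projector $E$,
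\begin{equation}\label{kE}
\kappa_E\le C\big(\nu^{-1}+\nu^{-2}\norm{TE}^2\big).
\end{equation}

For $E=I$ this gives $\kappa\le C\nu^{-2}$, in agreement with \cite{ES}. Then $\chi\le C(\alpha+\alpha^{-1})/\nu$ and $\Lambda\le C(\alpha+\alpha^{-1})^2/\nu^2$, and (a) follows from Theorem~\ref{th2}.

In (b) we have $\norm{TE}=s_{\ell+1}$ and $\vartheta=1/(1+\gamma)\ge1/2$. If $\ell=m$, then $s_{\ell+1}=0$. Otherwise Lemma~\ref{lem4} gives
\[
\nu^{-1}s_{\ell+1}\le C(\nu^{\gamma\vartheta-1}+h/\nu)=Ck_*.
\]
In both cases \eqref{kE} yields $\kappa_E\le Ck_*^2$. Since $\sigma/\alpha=k_*$, it follows that $\chi\le Ck_*$ and $\Lambda\le C\nu^{-2}$. Theorem~\ref{th2} with $\beta=1$ gives the number of steps. The number of solves follows from Section~\ref{Sec4}, because $\ell\le2k_*$.
\end{proof}

\begin{rem}
The proof of (b) needs only $\norm{TE}\le Cs_{\ell+1}$, and such an $E$ can be found without solving any Oseen problem. Suppose that $X$ is the discrete Stokes solution operator, as is allowed on convex polygons and polyhedra. Then $X$, $X^T$ and $ZZ^T$ are, up to sign, blocks of the inverse Stokes matrix with unit viscosity. A product with $T^TT=X^TN^TZZ^TNX$ therefore costs three Stokes solves. For $2\le\ell\le m/2$, randomized subspace iteration \cite[Theorem 1.2]{HMT} uses $2\ell(2j+1)$ such products to find a $V$ with $2\ell$ columns for which
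\[
\mathbb E\norm{TE}^2\le\mathbb E\norm{ET^TT}\le\Big(1+4\sqrt{2m/(\ell-1)}\Big)^{1/(2j+1)}s_{\ell+1}^2.
\]
So $O(\nu^{-\vartheta}\log m)$ Stokes solves give the required accuracy in expectation.
\end{rem}

\section{Concluding remarks}\label{Sec6}

The unconditional convergence of the DS and RDF iterations is lost in three dimensions, already for the Stokes problem. With GMRES, RDF remains mesh independent for every fixed parameter under the assumptions of Section~\ref{Sec5}. The price of the third dimension is that the worst-case exponent of $\kappa$ rises from $1/2$ to $3/4$, and the parallel variant removes this loss. The two blocks of the remainder enter the rate through $\sigma/\alpha+\alpha\kappa_E/\sigma$. This expression shows how to balance them, and that the shift should be dropped where $S^{-1}$ is large.

The constants have not been optimized, no numerical experiments are reported, and inexact subsystem solves are not covered. The matrices of Theorem~\ref{th3} are algebraic examples. We do not claim that the viscosity exponents of Theorem~\ref{th4} are attained by actual flows.

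\begin{thebibliography}{99}

\bibitem{AHLL} D. Applegate, O. Hinder, H. Lu, M. Lubin, Faster first-order primal-dual methods for linear programming using restarts and sharpness, Math. Program. 201 (2023) 133--184.

\bibitem{BGN} Z.-Z. Bai, G.H. Golub, M.K. Ng, Hermitian and skew-Hermitian splitting methods for non-Hermitian positive definite linear systems, SIAM J. Matrix Anal. Appl. 24 (2003) 603--626.

\bibitem{Beck} B. Beckermann, Image num\'erique, GMRES et polyn\^omes de Faber, C. R. Math. Acad. Sci. Paris 340 (2005) 855--860.

\bibitem{BDGQ} M. Benzi, S. Deparis, G. Grandperrin, A. Quarteroni, Parameter estimates for the relaxed dimensional factorization preconditioner and application to hemodynamics, Comput. Methods Appl. Mech. Engrg. 300 (2016) 129--145.

\bibitem{BG} M. Benzi, G.H. Golub, A preconditioner for generalized saddle point problems, SIAM J. Matrix Anal. Appl. 26 (2004) 20--41.

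\bibitem{BGL} M. Benzi, G.H. Golub, J. Liesen, Numerical solution of saddle point problems, Acta Numer. 14 (2005) 1--137.

\bibitem{DS} M. Benzi, X.-P. Guo, A dimensional split preconditioner for Stokes and linearized Navier--Stokes equations, Appl. Numer. Math. 61 (2011) 66--76.

\bibitem{RDF} M. Benzi, M.K. Ng, Q. Niu, Z. Wang, A relaxed dimensional factorization preconditioner for the incompressible Navier--Stokes equations, J. Comput. Phys. 230 (2011) 6185--6202.

\bibitem{BO} M. Benzi, M.A. Olshanskii, Field-of-values convergence analysis of augmented Lagrangian preconditioners for the linearized Navier--Stokes problem, SIAM J. Numer. Anal. 49 (2011) 770--788.

\bibitem{Boyd} S. Boyd, N. Parikh, E. Chu, B. Peleato, J. Eckstein, Distributed optimization and statistical learning via the alternating direction method of multipliers, Found. Trends Mach. Learn. 3 (2011) 1--122.

\bibitem{RHSS} Y. Cao, L.-Q. Yao, M.-Q. Jiang, Q. Niu, A relaxed HSS preconditioner for saddle point problems from meshfree discretization, J. Comput. Math. 31 (2013) 398--421.

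\bibitem{CHYY} C. Chen, B. He, Y. Ye, X. Yuan, The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent, Math. Program. 155 (2016) 57--79.

\bibitem{Dauge} M. Dauge, Stationary Stokes and Navier--Stokes systems on two- or three-dimensional domains with corners. Part I, SIAM J. Math. Anal. 20 (1989) 74--97.

\bibitem{DLPY} W. Deng, M.-J. Lai, Z. Peng, W. Yin, Parallel multi-block ADMM with $o(1/k)$ convergence, J. Sci. Comput. 71 (2017) 712--736.

\bibitem{ES} H. Elman, D. Silvester, Fast nonsymmetric iterations and preconditioning for Navier--Stokes equations, SIAM J. Sci. Comput. 17 (1996) 33--46.

\bibitem{GNX} M.J. Gander, Q. Niu, Y. Xu, Analysis of a new dimension-wise splitting iteration with selective relaxation for saddle point problems, BIT 56 (2016) 441--465.

\bibitem{GR} V. Girault, P.-A. Raviart, Finite Element Methods for Navier--Stokes Equations, Springer, Berlin, 1986.

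\bibitem{GG} A. Greenbaum, L. Gurvits, Max-min properties of matrix factor norms, SIAM J. Sci. Comput. 15 (1994) 348--358.

\bibitem{HMT} N. Halko, P.-G. Martinsson, J.A. Tropp, Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions, SIAM Rev. 53 (2011) 217--288.

\bibitem{KLW} D. Kay, D. Loghin, A. Wathen, A preconditioner for the steady-state Navier--Stokes equations, SIAM J. Sci. Comput. 24 (2002) 237--256.

\bibitem{NY} A.S. Nemirovsky, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, New York, 1983.

\bibitem{Nev} O. Nevanlinna, Convergence of Iterations for Linear Equations, Birkh\"auser, Basel, 1993.

\bibitem{Nic} R.A. Nicolaides, Deflation of conjugate gradients with applications to boundary value problems, SIAM J. Numer. Anal. 24 (1987) 355--365.

\bibitem{SM} D.K. Salkuyeh, M. Masoudi, A new relaxed HSS preconditioner for saddle point problems, arXiv:1603.02120 (2016).

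\bibitem{Tsuji} M. Tsuji, Potential Theory in Modern Function Theory, Maruzen, Tokyo, 1959.

\bibitem{Wid} O. Widlund, A Lanczos method for a class of nonsymmetric systems of linear equations, SIAM J. Numer. Anal. 15 (1978) 801--812.

\bibitem{ZW} R.Y. Zhang, J.K. White, GMRES-accelerated ADMM for quadratic objectives, SIAM J. Optim. 28 (2018) 3025--3056; arXiv:1601.06200.

\end{thebibliography}
\end{document}
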